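# A Universal Detectability Limit for Purely Directional Stochastic Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how sparse a network can be while the directions of its links, and nothing else, reveal its groups. We consider directed stochastic block models with any fixed number of groups of any sizes. The undirected projection is an Erdős–Rényi graph of average degree $c$, each group has equal expected in- and out-degree, and the orientation of a link has bias at most $\theta$. We prove that for $c\theta^2\le\pi^2/4$ no procedure, efficient or not, recovers the groups better than chance or tells the network from a random one with vanishing error. The constant is optimal: asymmetric planted partitions with many groups approach it. The proof rests on a new inequality between the Kendall correlation of a regular tournament and mutual information.

## I. INTRODUCTION

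Groups in a sparse network can be too weak to find. In the stochastic block model, belief propagation locates this transition at the Kesten–Stigum line, where its uninformative fixed point loses stability [2]. That line is the true limit of inference for two symmetric groups [3,4], for three or four at large degree [5], and, by a recent preprint, for three at every degree [6]. With many groups it is not. There is then a hard phase, in which exhaustive search succeeds below the line [7].

In a directed network the groups may leave no trace in the undirected projection and still govern the orientations. Spectral methods for directed block models are analysed in [8,9], and algorithms above the Kesten–Stigum line for general planted models are given in [10]. Wilinski, Mazzarisi, Tantari and Lillo [1] computed the line for one directed family, the asymmetric planted partition. As the number of groups grows, it tends to a critical ratio between the rates of opposite links,

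$$\gamma_c=\frac{\frac2\pi\sqrt c-1}{\frac2\pi\sqrt c+1}.\tag{1}$$

Eq. (1) concerns one family and one algorithm. Could some other pattern of directions, decoded by some other method, be detected with less asymmetry or fewer links? The spectral version of this question is settled by Pick's bound for skew-symmetric matrices [11] (see also [12, Lemma 12]). This does not settle the question itself, because purely directional models can be detectable below their own Kesten–Stigum line. To our knowledge, the best impossibility bound valid for every pattern is $c\theta^2\le1$, from information percolation [13]. The second moment criterion of [7] leaves a separate nonconvex optimization for each model.

We show that the answer is no. Among purely directional models with balanced degrees, Eq. (1) is the exact information-theoretic limit at every average degree. Section II defines the class and Section III states the results. The proofs are in the appendices.

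## II. MODEL

*Purely directional models.* Each of $N$ nodes independently receives a label $t_i\in\{1,\dots,q\}$, equal to $a$ with probability $n_a>0$. Given the labels, the links $i\to j$, $i\ne j$, are present independently with probabilities $c_{t_it_j}/N$. We write $A$ for the adjacency matrix. The parameters, including $q\ge2$, stay fixed as $N\to\infty$.

We call the model *purely directional* if $c_{ab}+c_{ba}=c$ for all $a,b$. It is *balanced* if $\sum_bc_{ab}n_b=c/2$ for all $a$. Balance is the nontriviality condition of [1]: without it, in- and out-degrees already carry information about the labels. The two conditions together say that $c_{ab}=\frac c2(1+\theta K_{ab})$, where $0\le\theta\le1$ and

$$K_{ab}=-K_{ba},\qquad |K_{ab}|\le1,\qquad \sum_bK_{ab}n_b=0.\tag{2}$$

Thus $K$ is a weighted regular tournament on the groups. We assume (2) throughout and impose no other symmetry. If $K$ is scaled so that $\max|K_{ab}|=1$, the smallest ratio $c_{ab}/c_{ba}$ is $\gamma=(1-\theta)/(1+\theta)$.

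For functions on the groups we write

$$\langle f\rangle=\sum_an_af(a),\qquad\|f\|^2=\langle f^2\rangle,\qquad(Kf)(a)=\sum_bK_{ab}n_bf(b).$$

Let $\sigma$ be the norm of this operator. The Kesten–Stigum line of [1] is $c\theta^2\sigma^2=1$.

*Detectability.* Let $\mathbb P$ be the law of the model and $\mathbb P_0$ its law at $\theta=0$. A test between them is *consistent* if both error probabilities tend to zero. As in [1], an estimator $\hat t$ is scored by the overlap

$$Q=\frac{\max_\pi\frac1N\sum_i\mathbf 1\{\pi(\hat t_i)=t_i\}-\max_an_a}{1-\max_an_a},$$

where $\pi$ runs over permutations of the groups.

*The asymmetric planted partition.* Take $q$ odd and $n_a=1/q$. For $a\neq b$, let $K_{ab}$ be $1$ or $-1$ according as the residue of $b-a$ in $\{1,\dots,q-1\}$ is odd or even. This is the model of [1] without assortativity. The operator has eigenvalues $\frac iq\tan\frac{\pi m}q$, $0\le m<q$, so

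$$\sigma=\frac1q\cot\frac\pi{2q}\ \longrightarrow\ \frac2\pi\qquad(q\to\infty).\tag{3}$$

## III. RESULTS

*The universal limit.*

**Theorem 1.** Fix $c>0$ and $0\le\theta\le1$.

(i) Suppose $c\theta^2\le\pi^2/4$. Then in every balanced purely directional model, every estimator has $\mathbb P(Q>\epsilon)\to0$ for each $\epsilon>0$. Moreover $\mathbb P_0(E_N)\to0$ implies $\mathbb P(E_N)\to0$ for all events $E_N$ determined by $A$, so no test is consistent.

(ii) Suppose $c\theta^2>\pi^2/4$. Then for all large odd $q$, the asymmetric planted partition without assortativity admits a consistent test and an estimator with $\liminf\mathbb EQ>0$.

The condition in (i) is exactly $\gamma\ge\gamma_c$. In particular, when $c\le\pi^2/4\approx2.467$, even noiseless orientations reveal no structure in this class, although the giant component appears at $c=1$.

Part (ii) follows from (3) and the next statement, which is proved by standard path counting in Appendix D.

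**Proposition.** If a balanced purely directional model has $c\theta^2\sigma^2>1$, there is a consistent test. If also the groups have equal sizes, a sample from the posterior has $\liminf\mathbb EQ>0$.

*Hard phases.* Part (i) does not follow from the spectral bound $\sigma\le2/\pi$. Take 19 equal groups, let $K_{ab}$ be the quadratic character of $b-a$ modulo 19, and set $\theta=1$ and $c=13$. Then $c\theta^2\sigma^2=13/19<1$.

Now ask whether some labelling with group sizes within $N^{2/3}$ of $N/19$ has no link $i\to j$ with $K_{t_it_j}=-1$. Under $\mathbb P$ the planted labelling qualifies with high probability. Under $\mathbb P_0$ the expected number of such labellings is at most $19^Ne^{-117N/38+o(N)}\to0$. This is a consistent test below the Kesten–Stigum line.

So hard phases occur in the class, and Theorem 1 says that none of them reaches down to $\pi^2/4$. For the asymmetric planted partition without assortativity, any hard phase is confined to

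$$\frac{\pi^2}4<c\theta^2\le q^2\tan^2\frac\pi{2q},$$

a window of width $O(q^{-2})$. For $q=9$, the value simulated in [1], its ends differ by about 2%.

*An entropic form of Pick's inequality.* For a probability matrix $R=(R_{aa'})$ on pairs of groups, let

$$\tau(R)=\sum_{a,a',b,b'}R_{aa'}R_{bb'}K_{ab}K_{a'b'}.$$

This is Kendall's correlation of two labellings with joint law $R$, with the tournament $K$ in place of a linear order.

**Theorem 2.** Let $K$ satisfy (2). If both marginals of $R$ equal $n$, and $I$ is its mutual information in nats, then

$$\tau(R)\le\frac8{\pi^2}I+\frac{32}{\pi^4}I^2.\tag{4}$$

In particular $1+\tau(R)<e^{8I/\pi^2}$ whenever $I>0$.

The constant $8/\pi^2$ cannot be lowered. Perturbing $n\otimes n$ along the projection onto a top invariant plane of $K$ gives $\tau/I\to2\sigma^2$, and (3) applies.

*Idea of the proof.* Pick's inequality controls the variance of $Kg$ for every function $g$. An entropy bound needs its exponential moments as well, and the obstacle is skewness. Appendix A shows that balance removes this obstacle: when the variance is nearly extremal, the third moment is small. Appendix B turns this into (4).

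Appendix C first compares the network with one that has noiseless directions and average degree $c\theta^2$, by the erasure method of [13]. It then runs a second moment argument, as in [7], at a fixed number of links. The exponent that appears is $\frac12c\theta^2\log(1+\tau)-I$, and the logarithm absorbs the quadratic term of (4).

## IV. CONCLUSIONS

The critical asymmetry found in [1] for one circulant family is the limit for all balanced purely directional block models and all inference procedures.

This also allows a comparison between directions and signs. If each link of an Erdős–Rényi graph carries a symmetric sign of bias at most $\theta$, the corresponding limit is $c\theta^2=1$ [13,14]. The best use of a direction therefore needs $\pi^2/4$ times as many links as the best use of a sign.

We have determined the optimum over the class, not the threshold of each member. We have also not treated a number of groups growing with $N$, or models whose undirected projection carries signal.

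## Appendix A: Variance and Skewness

Throughout the appendices,

$$v=4/\pi^2,\qquad\beta=0.19,\qquad\phi(y)=\sqrt{1-y^2}.$$

The first lemma will be applied to each row of $K$.

**Lemma 1.** For measurable $k:[-1,1]\to[-1,1]$, put

$$\xi=\frac12\int k\,dy,\qquad\zeta=-\frac12\int\frac{y\,k}{\phi(y)}\,dy,\qquad\kappa=\frac32\int y^2k\,dy,$$

and $\Delta=1-\xi^2-\zeta^2$. Then $\Delta\ge0$ and $\xi^3-\kappa\le\frac34(1-\xi)\Delta$.

*Proof.* Extend $\psi\mapsto k(\cos\psi)$ from $(0,\pi)$ to the circle so that it changes sign under a half turn. Let

$$F(z)=\sum_{j\ge1\text{ odd}}f_jz^j,\qquad f_j=\frac12\int_0^\pi k(\cos\psi)e^{-ij\psi}d\psi .$$

The Poisson integral of the extension is $\frac4\pi\operatorname{Re}F$, so $|\operatorname{Re}F|\le\pi/4$ in the unit disc. Hence $\tan F$ is odd and bounded by 1. By Schwarz's lemma, $\tan F(z)=zH(z^2)$ with $|H|\le1$.

We have $H(0)=f_1=-\zeta-i\xi$ and $H'(0)=f_3+f_1^3/3$. The Schwarz–Pick lemma gives $|H'(0)|\le1-|H(0)|^2=\Delta$. Since $\sin3\psi=(4\cos^2\psi-1)\sin\psi$,

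$$\operatorname{Im}H'(0)=\xi-\tfrac43\kappa+\tfrac13\xi^3-\xi\zeta^2=\tfrac43(\xi^3-\kappa)+\xi\Delta .$$

This is at most $\Delta$, which is the claim. ∎

The hypotheses of the next lemma are Landau's conditions on the scores of a tournament [15]. A related majorization argument is used for the spectral bound in [12].

**Lemma 2.** Let $-1=y_0<\dots<y_p=1$. Let $\eta$ be nondecreasing and constant on each $(y_{i-1},y_i)$. Suppose $\int\eta=0$ and $\int_{y_i}^1\eta\le\int_{y_i}^1y\,dy$ for all $i$. Then $|\eta|\le1$ and

$$\frac12\int_{-1}^1\Big[(1-\beta)\phi(\eta(y))+\beta\frac{y\,\eta(y)}{\phi(y)}\Big]dy>\frac\pi4.\tag{A1}$$

*Proof.* The inequalities at $y_1$ and $y_{p-1}$ give $|\eta|\le1$. For a fixed partition, the admissible $\eta$ form a polytope in a space of dimension $p-1$. The left side of (A1) is concave in $\eta$, so it suffices to check the vertices.

Each interior point $y_i$ carries two constraints: monotonicity and the integral inequality. If the latter is tight, the integral inequalities at $y_{i\pm1}$ force $\eta$ to be at most the midpoint on the interval to the left and at least the midpoint on the interval to the right. So the two constraints are never tight together, and at a vertex exactly one is tight at every $y_i$. Thus $[-1,1]$ splits into blocks, and on each block $\eta$ equals the block's midpoint.

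Write a block as $[y_-,y_+]$ with $y_\pm=\cos(\chi\mp\omega)$ and $0<\omega\le\chi\le\pi-\omega$. Put $r=\cos\omega\in[0,1)$ and

$$Z=\tfrac12\big(\phi(y_-)+\phi(y_+)\big)=r\sin\chi.$$

On the block $\eta=r\cos\chi$, and

$$\int_{y_-}^{y_+}\frac{y\eta}{\phi(y)}dy=(y_+-y_-)Z-\big[y\phi(y)\big]_{y_-}^{y_+}.$$

The last term telescopes to zero over the blocks. Since $\frac12\int\phi=\pi/4$, it suffices to show that $(1-\beta)\phi(\eta)+\beta Z$ exceeds the mean of $\phi$ on the block. By the area formula for a circular segment, this mean is

$$Z+\frac{\omega/\sin\omega-r}{2\sin\chi}.$$

From $\phi(\eta)^2=\sin^2\omega+Z^2$ and $\sin\omega\le\sin\chi$ we get

$$\phi(\eta)-Z=\frac{\sin^2\omega}{\phi(\eta)+Z}\ge\frac{1-r^2}{(r+\sqrt{1+r^2})\sin\chi}.$$

It therefore remains to prove

$$\frac12\cdot\frac{\omega/\sin\omega-r}{1-r}\cdot\frac{r+\sqrt{1+r^2}}{1+r}<0.81.\tag{A2}$$

The series $\omega/\sin\omega=\sum_{j\ge0}\frac{j!}{(2j+1)!!}(1-r)^j$ shows that the middle factor is convex in $r$, with endpoint values $\pi/2$ and $4/3$. So it is at most $1.571-0.237r$.

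The last factor is at most $1+0.21r$. Indeed, after squaring, this reduces to $0.42-0.58r+0.0441r(1+r)^2\ge0$, whose left side decreases on $[0,1]$ and is positive at 1.

The left side of (A2) is thus at most $\frac12(1.571+0.093r-0.0497r^2)<0.808$. ∎

For a function $g\ne0$ on the groups, define

$$M=\langle|g|\rangle,\qquad\xi=\frac{Kg}M,\qquad u=\frac{v\|g\|^2}{M^2},$$

$$\rho=\langle\xi^2\rangle,\qquad s=\langle\xi^3\rangle,\qquad\delta=1-\frac1{4u}-\rho.$$

Then $|\xi|\le1$, $\langle\xi\rangle=0$ and $u\ge v>0.405$.

**Lemma 3.** We have

$$\delta>0,\qquad\delta\ge\tfrac23\beta s,\qquad\delta\ge\beta s-0.0042,\qquad s\le\tfrac14 .$$

In particular $\sigma<2/\pi$.

*Proof.* For groups with $g(b)\neq0$, put

$$\nu_b=\frac{n_b|g(b)|}M,\qquad e_b=\operatorname{sgn}g(b),\qquad\eta_b=e_b\xi(b)=\sum_{b'}e_be_{b'}K_{bb'}\nu_{b'} .$$

The matrix $e_be_{b'}K_{bb'}$ is skew-symmetric with entries in $[-1,1]$. Hence every set $S$ of these groups satisfies $\sum_{b\in S}\nu_b\eta_b\le\nu(S)(1-\nu(S))$, and the full sum is zero.

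Order these groups by increasing $\eta_b$ and assign them consecutive intervals $J_b\subset[-1,1]$ of lengths $2\nu_b$. The step function $\eta$ equal to $\eta_b$ on $J_b$ satisfies the hypotheses of Lemma 2.

For every group $a$, let $k_a(y)=K_{ab}e_b$ on $J_b$. Lemma 1 associates to $k_a$ the number $\xi(a)$ already defined, and numbers $\zeta(a),\kappa(a),\Delta(a)$. Balance gives $\sum_an_ak_a=0$, so $\langle\kappa\rangle=0$ and

$$s\le\tfrac34\langle(1-\xi)\Delta\rangle.\tag{A3}$$

By skew-symmetry, $\sum_a\nu_ae_a\zeta(a)=\frac12\int y\,\eta(y)/\phi(y)\,dy$. Set $W=(1-\beta)\phi(\xi)+\beta|\zeta|$. Lemma 2 gives $\langle|g|W\rangle>\pi M/4$, and then Cauchy–Schwarz gives $\langle W^2\rangle>1/(4u)$. Thus

$$\delta>\langle\phi(\xi)^2-W^2\rangle.\tag{A4}$$

By convexity of the square, $\phi(\xi)^2-W^2\ge\beta\Delta\ge0$. With (A3) and $1-\xi\le2$, this proves the first two inequalities.

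For the third, we claim that pointwise

$$\tfrac34\beta(1-\xi)\Delta-\big(\phi(\xi)^2-W^2\big)\le0.0042(1-\xi).\tag{A5}$$

Write $\frac34(1-\xi)=1+x$, so that $x\le\frac12$. If $x\le0$, the left side is nonpositive. If $x>0$, write $|\zeta|=z\phi(\xi)$ and maximize the resulting concave quadratic over real $z$. This bounds the left side by

$$\phi(\xi)^2\frac{\beta x^2}{x+1-\beta}=(1-\xi)\,\frac{4\beta}3\,\frac{x^2(\frac12-x)}{x+0.81}.$$

The last fraction is at most $0.0165$, because

$$0.0165(x+0.81)-x^2(\tfrac12-x)\ge(x-0.316)^2(x+0.132)\ge0 .$$

Since $\frac43\beta\cdot0.0165<0.0042$, (A5) follows. Averaging it and using (A3), (A4) and $\langle\xi\rangle=0$ gives the third inequality.

The fourth follows from $\xi^3-\frac34\xi\le\frac14$. Finally, $\rho<1-\frac1{4u}\le u$ means that $\|Kg\|^2<v\|g\|^2$. The space is finite-dimensional, so $\sigma<2/\pi$. ∎

## Appendix B: Proof of Theorem 2

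**Lemma 4.** If $T=v\|g\|^2/2\le1.08$, then $\log\langle e^{Kg}\rangle\le T+0.134\,T^2$.

*Proof.* Assume $g\ne0$ and keep the notation of Lemma 3. Then $T=uM^2/2$ and $M\le\|g\|\le2.31$. Using $M\le0.55+M^2/2.2$,

$$\sum_{j\ge0}\frac{M^j}{(j+4)!}\le\frac1{24}+\frac M{120}+\frac{M^2}{720(1-M/7)}\le0.0463+0.0059M^2.$$

With $m_4=\langle\xi^4\rangle$, it follows that

$$\langle e^{M\xi}\rangle\le1+\frac{\rho M^2}2+\frac{sM^3}6+(0.0463+0.0059M^2)M^4m_4 .$$

On the other hand, $e^{T+0.134T^2}\ge1+T+0.634T^2+0.3T^3$. Subtracting and dividing by $M^2/2$, it suffices to prove

$$C_0-\frac s3M+C_1M^2+C_2M^4\ge0,\tag{B1}$$

where

$$C_0=\frac{(u-\frac12)^2}u+\delta,\qquad C_1=0.317u^2-0.0926m_4,\qquad C_2=0.075u^3-0.0118m_4 .$$

Insert $m_4\le\rho\le1-\frac1{4u}$. The resulting lower bounds for $C_1$ and $C_2$ increase on $u\ge0.405$, and their values at $0.405$ give $C_1\ge0.0165$ and $C_2\ge0$. This settles $s\le0$. For $s>0$ it is enough to show that $36C_0C_1\ge s^2$.

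*Case $0<s\le0.075$.* Here $C_0\ge\frac23\beta s\ge0.1266s$, so $36C_0C_1\ge0.0752s\ge s^2$.

*Case $0.075\le s\le0.25$.* Expanding $\langle(1-\xi^2)(\xi+0.4)^2\rangle\ge0$ gives $m_4\le0.16+0.84\rho-0.8s$. Together with $\delta\ge0.19s-0.0042$, this yields

$$C_1\ge0.317u^2+\frac{0.019446}u-0.092927+0.0888s,$$

and the right side increases on $u\ge0.405$. Put $w=\max(\frac12-u,0)\in[0,0.095]$. For $u\le\frac12$ we have $1/u\ge2+4w+8w^2$. Hence, for every $u$,

$$C_0\ge0.19s-0.0042+2w^2+4w^3,$$

$$C_1\ge0.0252+0.0888s-0.24w+0.47w^2 .$$

Both bounds are positive and affine in $s$, so their geometric mean is concave in $s$. It therefore suffices to check the two endpoints.

At $s=0.075$, their product is at least

$$(0.01+2w^2)(0.0318-0.24w)\ge0.000318-0.0024w+0.018w^2\ge0.000238>\frac{0.075^2}{36}.$$

At $s=0.25$, their product is

$$0.00205242-0.010392w+0.115151w^2-0.2904w^3-0.02w^4+1.88w^5 .$$

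For $w\le0.095$ this is at least

$$0.00205242-0.010392w+0.0873w^2\ge0.001743>\frac1{576}=\frac{0.25^2}{36}.$$

This proves (B1). ∎

**Lemma 5.** Let $f\ge0$, $\langle f\rangle=1$ and $D=\langle f\log f\rangle$. Then

$$\|Kf\|^2\le2vD\,\frac{1+2v^2D}{1+v^2D}.$$

*Proof.* The right side increases in $D$ and exceeds 1 at $D=1.08$, while $|Kf|\le1$. So we may assume $D\le1.08$ and $Kf\ne0$, which implies $D>0$.

Take $g=-\sqrt{2D/v}\,Kf/\|Kf\|$, for which $T=D$. Skew-symmetry, the Gibbs variational inequality and Lemma 4 give

$$\sqrt{2D/v}\,\|Kf\|=\langle f\,Kg\rangle\le D+\log\langle e^{Kg}\rangle\le2D+0.134D^2 .$$

So $\|Kf\|^2\le2vD(1+0.067D)^2$. For $D\le1.08$ we have $(1+0.067D)^2\le1+0.139D$ and $v^2/(1+v^2D)\ge0.139$. ∎

*Proof of Theorem 2.* Let $r(a,a')=R_{aa'}/(n_an_{a'})$, and set

$$F(a,a')=\sum_bK_{ab}n_b\,r(b,a'),\qquad G(a,a')=\sum_{b'}r(a,b')\,n_{b'}K_{b'a'} .$$

The inner product of $F$ and $G$ in $L^2(n\otimes n)$ is $\tau(R)$.

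Fix $a'$ and put $x=\|F(\cdot,a')\|$ and $y=\|G(\cdot,a')\|$. Let $D=\langle f\log f\rangle$ for $f=r(\cdot,a')$. Balance gives $|G(a,a')|\le\langle|r(a,\cdot)-1|\rangle$. Applying Pinsker's inequality for each $a$ and averaging over $a$, we obtain $y^2\le2I$.

With $h=v^2D$, minimizing over $y$ shows that $\frac12(x-y)^2+hy^2\ge\frac h{1+2h}x^2$. Since $x=\|Kf\|$, Lemma 5 now gives

$$xy+\tfrac12(x^2-y^2)=x^2-\tfrac12(x-y)^2\le\frac{1+h}{1+2h}x^2+hy^2\le(2v+2v^2I)D .$$

Average over $a'$. The mean of $D$ is $I$, and the mean of $xy$ is at least $\tau$ by Cauchy–Schwarz. Therefore

$$\tau+\tfrac12\big(\|F\|^2-\|G\|^2\big)\le2vI+2v^2I^2 .$$

Transposing $R$ preserves $\tau$ and $I$ and exchanges $\|F\|$ with $\|G\|$. Adding the two inequalities proves (4). The last assertion follows from $1+z+z^2/2<e^z$ at $z=2vI>0$. ∎

## Appendix C: Proof of Theorem 1(i)

*Independent observations.* Draw a Poisson$(cN/2)$ number of independent uniform pairs $(i,j)\in\{1,\dots,N\}^2$. Attach to each a sign $Y$ with conditional mean $\theta K_{t_it_j}$, and orient the pair according to that sign. Then delete loops and merge repeated links.

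Given the labels, the links are now independent, with probabilities $1-e^{-c_{t_it_j}/N}$. Each differs from its original law by $O(N^{-3})$ in $\chi^2$ divergence, so the total variation distance between the two models tends to zero. The same holds under $\mathbb P_0$. It thus suffices to prove the theorem for an observer who sees the whole list $\mathcal Y$ of signed pairs.

*Removing the noise.* This step is the erasure comparison of [13]. Write each sign as $Y=B\varepsilon$, where the sign $B$ has conditional mean $K_{t_it_j}$ and the independent sign $\varepsilon$ has mean $\theta$. The channel $B\mapsto Y$ contracts relative entropy by the factor $\theta^2$. Apply this to one coordinate at a time, using the chain rule. For any two laws $P,P'$ of the vector $B$, it gives

$$D(P_Y\|P'_Y)\le\mathbb E_S\,D(P_{B_S}\|P'_{B_S}),$$

where $S$ retains each coordinate independently with probability $\theta^2$.

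Let $X$ be the list of retained pairs with their signs $B$. The pairs are independent of the labels, so conditioning on them gives

$$D(\mathbb P_{\mathcal Y}\|\mathbb P_{0,\mathcal Y})\le D(\mathbb P_X\|\mathbb P_{0,X}),\qquad I(t_1,t_2;\mathcal Y)\le I(t_1,t_2;X).\tag{C1}$$

Under $\mathbb P_0$ all signs are taken to be uniform. The length $m$ of $X$ is Poisson with mean $c\theta^2N/2\le\pi^2N/8$.

*Second moment.* Write $D(R)=D(R\|n\otimes n)$. We claim there is $\epsilon\in(0,1)$ such that every probability matrix $R$ with marginals within $\epsilon$ of $n$ satisfies

$$\Big(\frac{\pi^2}8+\epsilon\Big)\log\big(1+\max(\tau(R),0)\big)\le(1-\epsilon)D(R).\tag{C2}$$

By balance, $\tau$ is a quadratic form in $R-n\otimes n$, bounded by $\sigma^2\chi^2(R\|n\otimes n)$. Near $n\otimes n$ this bound is $(2\sigma^2+o(1))D(R)$, so (C2) holds in a neighbourhood because $\sigma<2/\pi$. Outside that neighbourhood, Theorem 2 gives strict inequality at $\epsilon=0$ on the compact set of matrices with exact marginals. Continuity then proves the claim.

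Condition on $m\le(\pi^2/8+\epsilon)N$. The likelihood ratio given the labels is $L_t=\prod(1+BK_{t_it_j})$, the product being over the list. Hence

$$\mathbb E_0L_tL_{t'}=(1+\tau(R))^m,$$

where $R$ is the empirical law of the pairs $(t_i,t_i')$. Call a labelling *good* if its frequencies are within $\epsilon$ of $n$. If $t$ and $t'$ are good, (C2) bounds this expectation by $e^{(1-\epsilon)ND(R)}$.

We use Theorem I.3 of [16]. It states that the empirical law $\hat p$ of $N$ independent samples from a law $p$ on $k$ points satisfies $\mathbb Ee^{\lambda ND(\hat p\|p)}\le(1-\lambda)^{-(k-1)}$ for $0\le\lambda<1$. For independent labellings $t,t'$ and any $d\ge0$, it gives

$$\mathbb E_{t,t'}\big[\mathbf 1\{t,t'\text{ good},\ D(R)\ge d\}\ \mathbb E_0L_tL_{t'}\big]\le(2/\epsilon)^{q^2}e^{-\epsilon dN/2}.\tag{C3}$$

*Testing.* At $d=0$, (C3) bounds the $\chi^2$ divergence from $\mathbb P_0$ of the model conditioned on good labels. It therefore bounds the relative entropy too. Bad labels and larger values of $m$ have exponentially small probability, and the relative entropy given $m$ never exceeds $m\log2$.

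By convexity, $D(\mathbb P_X\|\mathbb P_{0,X})$ stays bounded. By (C1), $D(\mathbb P_{\mathcal Y}\|\mathbb P_{0,\mathcal Y})\le C$ for a constant $C$. Every event $E$ determined by $\mathcal Y$ then satisfies

$$\mathbb P(E)\log\frac1{\mathbb P_0(E)}\le C+\log2,$$

which proves the assertion about tests.

*Recovery.* Now let $t$ be the planted labelling and $t'$ a sample from the posterior given $X$. Let $\mathcal B$ be the event in (C3). With $t,t'$ independent in the following two expectations, put $L=\mathbb E_tL_t$ and $V=\mathbb E_{t,t'}[\mathbf 1_{\mathcal B}L_tL_{t'}]\le L^2$. Given $m$ in the above range, the planted and sampled labellings lie in $\mathcal B$ with probability

$$\mathbb E_0[V/L;\,L>0]\le\mathbb E_0\sqrt V\le\sqrt{\mathbb E_0V}.$$

By (C3) this tends to zero for each $d>0$. Both labellings are good with high probability, so $R\to n\otimes n$ in probability.

For bounded $\Phi$, exchangeability of the nodes gives

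$$\mathbb E\big(\mathbb E[\Phi(t_1,t_2)\mid X]\big)^2=\mathbb E\sum_{a,a',b,b'}R_{aa'}R_{bb'}\Phi(a,b)\Phi(a',b')+O(1/N).\tag{C4}$$

If $\Phi$ has mean zero under $n\otimes n$, the right side tends to zero. So the posterior of $(t_1,t_2)$ converges to its prior, and $I(t_1,t_2;X)\to0$. By (C1), $I(t_1,t_2;\mathcal Y)\to0$ as well.

For any estimator and any groups $a,b$, it follows that

$$\mathbb E\Big(\frac1N\sum_i(\mathbf 1_{t_i=a}-n_a)\mathbf 1_{\hat t_i=b}\Big)^2\le\frac1N+\mathbb E\Big|\mathbb E\big[(\mathbf 1_{t_1=a}-n_a)(\mathbf 1_{t_2=a}-n_a)\mid\mathcal Y\big]\Big|\to0 .$$

Under each permutation, the fraction of correct labels is therefore at most $\max_an_a+o(1)$ in probability. ∎

## Appendix D: Proof of the Proposition

The arguments adapt the cycle counts of [3] and the self-avoiding path estimator of [17]. Put $\Lambda=c\theta^2\sigma^2>1$ and $Y_{ij}=A_{ij}-A_{ji}$. Given the labels, these variables are independent over unordered pairs, with

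$$\mathbb E[Y_{ij}\mid t]=\frac{c\theta}NK_{t_it_j},\qquad\mathbb E[Y_{ij}^2\mid t]=\mathbb E[|Y_{ij}|\mid t]\le\frac cN .$$

Let $K^k(a,b)$ be the kernel, with respect to $n$, of the $k$-th power of the operator $K$. Then $|K^k(a,b)|\le\sigma^k/\min_an_a$.

*Testing.* Fix a multiple $\ell$ of 4. Sum the product of the $Y_{ij}$ around each $\ell$-cycle of the complete graph. Under $\mathbb P_0$ this sum has mean zero. Under $\mathbb P$ its mean tends to

$$\frac{(c\theta)^\ell}{2\ell}\operatorname{tr}K^\ell\ge\frac{(c\theta\sigma)^\ell}\ell .$$

Vertex-disjoint cycles are independent. Distinct intersecting cycles have a union with more edges than vertices, so they contribute $O(1/N)$ in total to the variance. Under both laws the variance is thus at most $c^\ell/(2\ell)+o(1)$.

Chebyshev's inequality gives a test with limiting errors $O(\ell\Lambda^{-\ell})$. Letting $\ell$ grow slowly enough with $N$ gives a consistent test.

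*Recovery.* Take $\ell=\lceil\log N/\log\Lambda\rceil$. Let $S$ be the sum, over self-avoiding paths of length $\ell$ from node 1 to node 2, of the product of the $Y_{ij}$ along the path. Let $\Phi$ be $K^\ell$ normalized in $L^2(n\otimes n)$. It has mean zero and is bounded uniformly in $N$, and

$$\mathbb E[S\,\Phi(t_1,t_2)]\ge(1-o(1))\mu,\qquad\mu=(c\theta\sigma)^\ell/N .$$

We show that $\mathbb ES^2=O(\mu^2)$. Consider a pair of paths in which the second has $k$ edges outside the first. Cutting these edges at the vertices of the first path produces $j$ excursions. The *shape* of the pair records the lengths of the excursions and the positions of their endpoints on the first path. There are at most $(\ell+1)^{3j}$ shapes with $j$ excursions, and at most $N^{\ell-1+k-j}$ pairs of a given shape.

Condition on the labels of nodes 1 and 2 and of the excursion endpoints. The $2k$ unshared edges form at most $3j+1$ paths, whose interior labels are independent and appear nowhere else. For a constant $C$, each pair therefore contributes at most

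$$C^j(c/N)^{\ell-k}(c\theta\sigma/N)^{2k}$$

in absolute value. Each shape contributes at most $C^j\mu^2N^{1-j}\Lambda^{k-\ell}$. There are three cases.

- For $j=0$ the contribution is $\mu^2N\Lambda^{-\ell}\le\mu^2$.
- For $j=1$ the paths share an initial and a final segment. There are at most $\ell-k+1$ shapes for each $k$, and the sum over $k$ is $O(\mu^2)$.
- The shapes with $j\ge2$ contribute $o(\mu^2)$ in total.

By Cauchy–Schwarz, $\mathbb E(\mathbb E[\Phi(t_1,t_2)\mid A])^2$ is bounded away from zero. Apply (C4) with $A$ in place of $X$, so that $R$ compares the planted labelling with a posterior sample given $A$. The sum in (C4) vanishes at $n\otimes n$ and is Lipschitz in $R$. Hence $\liminf\mathbb E\|R-n\otimes n\|_F^2>0$.

With equal groups, $qR$ is asymptotically doubly stochastic. Birkhoff's theorem then gives, in probability,

$$\max_\pi\sum_aR_{a\pi(a)}\ge q\|R\|_F^2-o(1)=\frac1q+q\|R-n\otimes n\|_F^2-o(1).$$

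Therefore $\liminf\mathbb EQ>0$. ∎
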